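\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\noindent{\bf Proof.~}}{\qed\medskip}

\newcommand{\CC}{\ensuremath{{\cal C}}}
\newcommand{\CF}{\ensuremath{{\cal F}}}
\newcommand{\CS}{\ensuremath{{\cal S}}}
\newcommand{\CW}{\ensuremath{{\cal W}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\text{\it opt}}
\newcommand{\sub}{\text{\it sub}}
\newcommand{\rank}{\text{\it rank}}
\newcommand{\name}{\text{\it name}}
\newcommand{\runs}{\text{\it runs}}
\newcommand{\dist}{\text{\it dist}}

\title{Row-Major Table Compression with Dictionary Compressors\\
Is NP-Hard to Approximate within $N^{1-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

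\begin{document}

\maketitle

\begin{abstract}
We study the problem of reordering and partitioning the columns of a table
so that the parts, each read in row-major order, compress as well as possible.
Buchsbaum, Fowler, and Giancarlo [SODA'02] asked whether table compression
can be approximated within a constant factor.
We show that for LZ77 with an unbounded window, and for every $\eps>0$,
it is NP-hard to tell whether a binary table of $N$ entries can be reduced
to size $N^{\eps}$ or cannot be reduced below $N^{1-\eps}$.
More generally, for tables with $n$ columns and $m=\lceil n^{\mu}\rceil$ rows,
for any fixed rational $\mu>0$, compressing every column by itself achieves
ratio $\min(mn,n^2)$ up to polylogarithmic factors,
and no polynomial-time algorithm is better by a factor $n^{\eps}$ unless P = NP.
The same holds for smallest grammars, macro schemes, LZ-End,
and the run-length Burrows-Wheeler transform.
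The $N^{1-\eps}$ bound extends to reordering the records of a column store.
Without any complexity assumption, we give tables over a growing alphabet
on which ordering the columns by an optimal traveling salesman tour
loses a factor $N^{1-\eps}$ for LZ77.
For run length encoding, in contrast, we give a 3-approximation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Table Compression}

A table is a sequence of records of equal length, viewed as the rows of a matrix.
A string compressor that scans it row by row can exploit a dependence
among columns that lie close together, but it tends to miss one among columns
that lie far apart.
Buchsbaum et al.~\cite{bccfm} therefore split the columns into intervals
and compress each interval separately.
The best intervals can be found by dynamic programming,
and Ferragina, Nitto, and Venturini \cite{fnv} give faster approximations
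for contiguous partitioning with entropy-based compressors.

Buchsbaum, Fowler, and Giancarlo \cite{bfg} allow the columns to be reordered first.
They compress every pair of columns, use the results as edge weights,
and order the columns along a short traveling salesman (TSP) tour.
This works well on their data, and they close with three matters left open.
They conjecture that no algorithm based on partitioning does much better
than the TSP ordering.
They ask for a measurable lower bound on the optimum,
to play the part that the Held-Karp bound plays for the TSP.
And they ask whether the optimum can be approximated within a constant factor.

They prove MAX-SNP hardness for two relatives of their problem:
in one the compressor is run length encoding (RLE),
and in the other the compressor is LZ77 \cite{zl77}
but the table is read in column-major order.
We know of no earlier hardness or approximation result for the version
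that their experiments address, in which LZ77 reads the table in row-major order.
That version is our subject.

A companion problem arises in column stores, where each column is compressed
separately and the records may be reordered.
For RLE this is a TSP under Hamming distance,
so it is NP-hard but approximable within a constant factor \cite{jkckv,lkg}.
We settle its approximability for LZ77 as well.

\subsection{Substring Estimates of Compression}

The size of an LZ77 parsing is awkward to follow as columns move.
Raskhodnikova et al.~\cite{rrrs} show that it is determined,
up to a logarithmic factor, by the number of distinct substrings of each length.
The resulting measure, now called $\delta$ \cite{knp},
also determines the sizes of smallest grammars, macro schemes, LZ-End parsings,
and run-length Burrows-Wheeler transforms up to polylogarithmic factors
\cite{kk,kp,ks,knp}.
We call any compressor with this property a {\em dictionary compressor}.

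The gaps that we prove are polynomial,
so we can work with $\delta$ and treat all of these compressors at once.
To show that a table is hard to compress, we must then show that however
its columns are arranged, a short stretch of a row nearly identifies
the place in the table from which it came.

\subsection{Method and Results}

In Section \ref{sec:prelim}, we state the problems and analyze the algorithm
that makes every column a separate part.
For a table with $m$ rows, $n$ columns, and $N=mn$ entries,
and for any dictionary compressor,
its approximation ratio is at most $\min(mn,n^2)$ times a power of $\log N$.

In Section \ref{sec:hard}, we show that this is essentially the best possible.
Fix $\eps>0$ and a rational $\mu>0$.
For binary tables with $m=\lceil n^{\mu}\rceil$ rows,
it is NP-hard to distinguish an optimum of at most $n^{\eps}$
from one of at least $n^{-\eps}\min(mn,n^2)$.
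For square tables, this gives a gap of $N^{\eps}$ against $N^{1-\eps}$.
Unless P = NP, then, no efficient algorithm has a worst-case guarantee much better
than that of leaving the table uncompressed,
and no efficiently computable lower bound has one much better than the bound 1.
The gap of $N^{\eps}$ against $N^{1-\eps}$ also holds for reordering columns
without partitioning and for reordering records.
For LZ78, which is not a dictionary compressor in our sense,
we obtain hardness within $N^{1/3-\eps}$.

We reduce from graph coloring \cite{fk,zuck},
which has also been used to prove hardness for sparse matrix packing \cite{juge}.
Our columns are tuples of vertices.
Each entry of the table has a name, which is cut into a constant number of chunks.
A row is associated with a clique, and a column that contains a vertex of the clique
in a specified coordinate displays information about one chunk of its name.
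Which chunk it displays depends on the vertex.
A color class meets the clique at most once.
If we group the columns by color, therefore, only one chunk is in view at a time,
and the rows are generated by programs with few states.
If the graph has no large independent set,
then every stretch of columns contains all the vertices of some clique,
and it displays enough chunks to identify itself.

Most of the work lies in doing this with one bit per entry and few distinct
kinds of rows, when the arrangement is chosen after the table is built.
For this we adapt the reconstruction argument of Nisan and Wigderson \cite{nw},
as Trevisan \cite{trev} and Raz, Reingold, and Vadhan \cite{rrv}
use it for extractors.
In our setting each bit comes from a different name,
and the positions of the informative bits are unknown.

In Section \ref{sec:tsp}, we use the same construction to show,
with no complexity assumption, that an exactly optimal TSP ordering
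can lose a factor $N^{1-\eps}$ for LZ77.
These tables use an alphabet of size up to $N^{\eps}$.
In Section \ref{sec:rle}, we show that for RLE a minimum spanning tree
gives both a solution and a lower bound within a factor of 3.
Section \ref{sec:conc} discusses the limits of the results.

\section{Partitions of Tables with Dictionary Compressors}
\label{sec:prelim}

We write $[j]=\{1,\ldots,j\}$.
Logarithms are base 2, and $H(\cdot)$ is Shannon entropy.
We use the terminology of Buchsbaum, Fowler, and Giancarlo \cite{bfg}.
A {\em batch} $B$ of a table $T$ is a nonempty sequence of distinct column indices,
and $T^r_B$ is the string obtained by reading those columns, in that order, row by row.
A {\em schedule} is a partition of the columns into batches.
For a compressor \CC, the {\em cost} of a schedule \CS\ is
$\sum_{B\in\CS}|\CC(T^r_B)|$, and $\opt_{\CC}(T)$ is the least cost of a schedule.

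\begin{problem}
\label{pr:row}
Given a table $T$, find a schedule of cost $\opt_{\CC}(T)$.
\end{problem}

\begin{problem}
\label{pr:rec}
Given a table $T$, permute its rows so as to minimize the total size
of its columns, each compressed separately by \CC.
\end{problem}

For a nonempty string $y$, let $\sub_h(y)$ be the number of distinct substrings
of length $h$, and let $\delta(y)=\max_h \sub_h(y)/h$.
Note that $1\leq\delta(y)\leq|y|$.
Define $\delta(\CS)=\sum_{B\in\CS}\delta(T^r_B)$,
and let $\opt_\delta(T)$ be the minimum of $\delta(\CS)$ over all schedules.
We call \CC\ a {\em dictionary compressor} if there is a constant $A$ such that,
for all nonempty $y$,
\[
 \frac{\delta(y)}{A\log^A(2|y|)}\;\leq\;|\CC(y)|\;\leq\;A\log^A(2|y|)\,\delta(y).
\]

In LZ77, each phrase is the longest string that also starts at an earlier position,
extended by one symbol.
As in the complexity results of \cite{bfg},
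the window is unbounded, and $|\CC(y)|$ is the number of phrases.
Then $\delta(y)\leq|\CC(y)|=O(\delta(y)\log(2|y|))$ \cite{knp,rrrs},
so LZ77 is a dictionary compressor.
The sizes of the smallest grammar and macro scheme \cite{knp},
the number of LZ-End phrases \cite{ks},
and the number of runs in the Burrows-Wheeler transform \cite{kk}
are all $O(\delta(y)\log^3(2|y|))$, and all are $\Omega(\delta(y))$ \cite{kp,knp}.
Over an alphabet of polynomial size, counting the bits in the usual encodings
changes these measures by only a logarithmic factor.

We need two elementary tools for bounding $\delta$ from above.

\begin{lemma}
\label{lem:delta}
If $y'$ is a substring of $y$, then $\delta(y')\leq\delta(y)$.
For all $y$, $y'$, and $j\geq1$,
$\delta(yy')\leq\delta(y)+\delta(y')+1$ and $\delta(y^j)\leq\delta(y)+1$.
\end{lemma}
\begin{proof}
The first claim is immediate.
In $yy'$ or $y^j$, a substring of length $h$ that does not lie within one factor
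is determined by the distance from its start to the first boundary it crosses.
There are fewer than $h$ such distances.
\end{proof}

The second tool is the familiar passage from a read-once branching program
to a grammar.

\begin{lemma}
\label{lem:program}
Let the symbols of a binary string $y$ be indexed, in lexicographic order,
by sequences of $g\geq1$ digits, each digit ranging over at most $\nu$ values,
where $\nu\geq2$.
Suppose that a deterministic program computes each symbol from its index
by reading the digits once, in order, with at most $W$ possible states at each step.
Then $\delta(y)\leq g\nu W$.
\end{lemma}
\begin{proof}
The indices with a given prefix form a block of $y$,
whose contents depend only on the length of the prefix and the state that it reaches.
Consider an occurrence of a substring of length $h\geq2$,
and the longest prefix whose block contains it.
The occurrence crosses a boundary between two of the at most $\nu$ sub-blocks.
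The substring is determined by the length of the prefix, the state,
the first boundary crossed, and the distance to that boundary.
Hence $\sub_h(y)\leq gW\nu h$.
Also $\sub_1(y)\leq2$.
\end{proof}

The {\em singleton schedule} puts every column in its own batch.

\begin{theorem}
\label{thm:single}
For any dictionary compressor \CC, the singleton schedule costs at most
\[
 \min(mn,n^2)\cdot O(\log^{O(1)}(2N))\cdot\opt_{\CC}(T).
\]
\end{theorem}
\begin{proof}
Let \CS\ attain $\opt_\delta(T)$, and let $c$ be a column in a batch $B\in\CS$.
Each substring of $c$ of length $h$ is obtained by a fixed projection
from a substring of $T^r_B$ of length $h|B|$.
Thus $\delta(c)\leq|B|\,\delta(T^r_B)$, and
$\sum_c\delta(c)\leq\sum_B|B|^2\delta(T^r_B)\leq n^2\opt_\delta(T)$.
Also $\sum_c\delta(c)\leq mn\leq mn\cdot\opt_\delta(T)$.
The definition of a dictionary compressor completes the proof.
\end{proof}

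\section{Complexity with Dictionary Compressors}
\label{sec:hard}

Let $\chi(G)$ be the chromatic number of a graph $G$
and $\alpha(G)$ the size of its largest independent set.
The inapproximability of the chromatic number is proved in the following gap form,
by Feige and Kilian under randomized reductions
and by Zuckerman under deterministic ones.

\begin{theorem}[\cite{fk,zuck}]
\label{thm:color}
For every $\gamma>0$, given a graph $G$ on $\nu$ vertices, it is NP-hard
to distinguish the case $\chi(G)\leq\nu^{\gamma}$
from the case $\alpha(G)\leq\nu^{\gamma}$.
\end{theorem}

\subsection{From Graphs to Tables}
\label{sec:construct}

Fix an integer $d\geq20$, and let $\eta=1/d$.
Choose an integer $t$ large enough that
\begin{equation}
\label{eq:t}
 d^2\,(5\log(3td)+55)\;\leq\;\eta t/2,
\end{equation}
and set $k=td^2$ and $\gamma=\eta/(4td)$.
These are constants.

The construction takes a graph $G$ on $\nu$ vertices,
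an integer $q$ with $1\leq q\leq\nu$,
and a power of two $M$ with $1\leq M\leq(\nu q)^k$.
It produces a binary table $T(G,q,M)$.
Throughout, $\nu$ is sufficiently large in terms of the constants,
and asymptotic notation refers to $\nu\rightarrow\infty$.

\paragraph{Columns.}
Let $G'$ be the Cartesian product of $G$ with a $q$-clique.
Its vertices are the pairs $(u,\kappa)$ with $u\in V(G)$ and $\kappa\in\mathbb{Z}_q$.
Two distinct pairs are adjacent if they have the same $u$,
or if they have the same $\kappa$ and their $u$'s are adjacent in $G$.
Clearly $\alpha(G')\leq q\,\alpha(G)$.

There is one column for each $k$-tuple $c=(c_1,\ldots,c_k)$ of vertices of $G'$,
so $n=(\nu q)^k$.
Let $L=\nu^k$.
If $c_s=(u_s,\kappa_s)$ for each $s$, then $\rank(c)\in\{0,\ldots,L-1\}$
is the lexicographic rank of $(u_1,\ldots,u_k)$.
Exactly $q^k$ columns have each rank.

\paragraph{Names.}
Encode each vertex of $G'$ in $\lceil\log(\nu q)\rceil$ bits.
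The {\em code} of a column is the catenation of the encodings of its coordinates.
For $0\leq i<M$, let $\name(c,i)$ be the code of $c$,
followed by the $\log M$ bits of $i$,
padded with zeros to length $\ell=d\lambda^2$
for the least possible integer $\lambda$.
Then
\[
 \log(nM)\;\leq\;\ell\;\leq\;(2+o(1))\log n.
\]
We index the bits of a name by $[d]\times[\lambda]\times[\lambda]$.
The $\lambda^2=\eta\ell$ bits with first index $j$ form {\em chunk} $j$.

\paragraph{Seeds.}
Let $P$ be a prime with $\ell\lambda\leq P\leq2\ell\lambda$,
and let $\varphi_c$ be the polynomial over $\mathbb{Z}_P$
whose coefficients are the bits of the code of $c$.
Let \CF\ be the family of functions
\[
 c\;\mapsto\;1+\bigl(((\xi_1\varphi_c(\xi_0)+\xi_2)\bmod P)\bmod\lambda\bigr),
 \qquad \xi_0,\xi_1,\xi_2\in\mathbb{Z}_P,\quad\xi_1\neq0.
\]
For $c\neq c'$, the polynomials $\varphi_c$ and $\varphi_{c'}$
agree at a random $\xi_0$ with probability at most $\ell/P\leq1/\lambda$.
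The rest of the map is the hash function of Carter and Wegman \cite{cw},
under which distinct values collide with probability at most $1/\lambda$.
Hence
\begin{equation}
\label{eq:hash}
 \Pr_{f\in\CF}[f(c)=f(c')]\leq2/\lambda.
\end{equation}

A {\em seed} $\theta$ consists of two functions $f,f'\in\CF$ and,
for each $a\in[t]$, an index $j_a\in[d]$ and two arbitrary maps
$g_a,g'_a:[\lambda]\rightarrow[\lambda]$.
Since $\lambda=O(\sqrt{\log n})$, the number of seeds is at most
$P^6(d\lambda^{2\lambda})^t=n^{o(1)}$.

\paragraph{Test bands.}
A {\em labeled clique} is a family $Q=(v_{a,b})_{a\in[t],b\in[d]}$
of $td$ distinct, pairwise adjacent vertices of $G'$.
There are at most $(\nu q)^{td}=n^{\eta}$ labeled cliques.
Given $s\in[k]$ and $Q$, column $c$ has {\em type} $(a,b)$ if $c_s=v_{a,b}$;
it has no type if $c_s$ is not in $Q$.
Given also $r\in[d]^t$, a column of type $(a,b)$ is a {\em marker} if $b<r_a$
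and a {\em probe of group $a$} if $b=r_a$.

For each choice of $(s,Q,r,\theta)$, the table has a {\em test band}
of $M$ consecutive rows.
In row $i$ of the band, $0\leq i<M$, the entry in column $c$ is
\begin{equation}
\label{eq:entry}
\begin{cases}
 \name(c,i)\bigl[\,j_a,\;g_a(f(c)),\;g'_a(f'(c))\,\bigr]
   & \text{if $c$ is a probe of group $a$,}\\
 1 & \text{if $c$ is a marker,}\\
 0 & \text{otherwise.}
\end{cases}
\end{equation}
There are at most $n^{\eta+o(1)}$ test bands.
They will make wide batches expensive.
The probes carry the information, and the markers help to locate the probes.

\paragraph{The counter band.}
One more band will make narrow batches expensive.
Let $K=\lceil\log L\rceil$.
Define a string $X[0..KL]$ by letting $X[bL+p]$ be bit $b$ of $p$,
for $0\leq b<K$ and $0\leq p<L$, and letting $X[KL]=0$.
The {\em counter band} has $KM$ rows.
In its row $i$, $0\leq i<KM$, the entry in column $c$ is
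\[
 X\bigl[(iL+\rank(c))\bmod(KL+1)\bigr].
\]

This completes $T(G,q,M)$.
It has at most $Mn^{2\eta}$ rows and can be built in time polynomial in $\nu$.

\subsection{Graphs with Small Colorings}

\begin{lemma}
\label{lem:yes}
If $\chi(G)\leq q$, then $T(G,q,M)$ has a schedule of $q^k$ batches,
each of which lists one column of each rank, in increasing order of rank,
and satisfies $\delta(T^r_B)\leq n^{5\eta}$.
\end{lemma}
\begin{proof}
Let $\psi:V(G)\rightarrow\mathbb{Z}_q$ be a proper coloring.
The sets $V_y=\{(u,\psi(u)+y):u\in V(G)\}$, for $y\in\mathbb{Z}_q$,
are independent and partition the vertices of $G'$.
Take as batches the products $B=V_{y_1}\times\cdots\times V_{y_k}$,
each sorted by rank.

Fix $B$ and a test band $(s,Q,r,\theta)$.
The part of $T^r_B$ that comes from this band is indexed lexicographically
by the bits of $i$ followed by $u_1,\ldots,u_k$.
Within $B$, each of the digits $u_1,\ldots,u_k$ determines
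the corresponding coordinate of the column.
Since $V_{y_s}$ is independent, it contains at most one vertex of $Q$.
If it contains none, the band contributes only zeros.
Otherwise, let this vertex be $v_{a,b}$.
A program can evaluate (\ref{eq:entry}) while storing only whether $c_s=v_{a,b}$,
the bits of chunk $j_a$ seen so far,
and two partial sums modulo $P$ for $f$ and $f'$.
It has at most $2P^22^{\eta\ell}\leq n^{2\eta+o(1)}$ states.
As $\nu\leq n^{\eta}$, Lemma \ref{lem:program} gives
$\delta\leq n^{3\eta+o(1)}$ for this part.

The counter band contributes a prefix of a power of $X$.
Apart from its last symbol, $X$ consists of $K$ pieces,
each a prefix of a power of some $0^{2^b}1^{2^b}$.
By Lemma \ref{lem:delta}, this part has $\delta=O(K)$.
Summing over the bands with Lemma \ref{lem:delta} gives
$\delta(T^r_B)\leq n^{4\eta+o(1)}$.
\end{proof}

\subsection{Graphs with Small Independent Sets}

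Set
\[
 w=\lceil n^{2\eta}\rceil\qquad\text{and}\qquad x=\lceil d\ell/t\rceil,
\]
so that $x=\Theta(\log n)$.
A {\em window} of a schedule is a sequence of $w$ consecutive columns of one batch.
A window is {\em rich} if there are a coordinate $s$, a labeled clique $Q$,
and a power of two $F\geq2x$ such that, with respect to $s$ and $Q$,
each of the $td$ types occurs in the window at least $F$ and fewer than $2F$ times.

\begin{lemma}
\label{lem:rich}
A window is rich if either (a) $\alpha(G)\leq q\leq\nu^{\gamma}$,
or (b) all its columns have the same rank.
\end{lemma}
\begin{proof}
Call a vertex of $G'$ {\em heavy at $s$} if it is the $s$'th coordinate
of at least $4x$ columns of the window.
At most $4xk\nu q\leq n^{\eta+o(1)}$ of the columns
have some coordinate $c_s$ that is not heavy at $s$.
At least $n^{\eta}$ columns remain,
so for some $s$ at least $n^{\eta/k}\geq\nu^{\eta}$ vertices are heavy at $s$.
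Classify these by the power of two $F$ for which their number of occurrences
lies in $[F,2F)$; each such $F$ exceeds $2x$.
There are $O(\log\nu)$ classes,
so some class $U$ has at least $\nu^{\eta-o(1)}$ vertices.
It suffices to find a clique of size $td$ in $U$.

In case (b), $U$ is itself a clique.
In case (a), $\alpha(G')\leq q^2$.
By the Erd\H{o}s-Szekeres bound \cite{es},
any $\binom{q^2+td-1}{td-1}$ vertices of $G'$ contain a clique of size $td$.
This number is at most $(q^2+1)^{td}=O(\nu^{\eta/2})$.
\end{proof}

The {\em pattern} of a sequence of columns in a row is the string
of their entries in that row.
The next lemma is the core of the proof.
Its sequences are arbitrary, and in particular they may depend on the whole table.

\begin{lemma}
\label{lem:patterns}
Fix $s$ and $Q$.
Let \CW\ be a nonempty family of sequences of columns,
all of the same length $w'\leq w$, in which no column occurs more than once in all.
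Suppose that each type occurs between $x$ and $5x$ times in each sequence.
Then, for some $r$ and $\theta$, the sequences of \CW\ have at least
$|\CW|\,M\,2^{-6\eta\ell}$ distinct patterns in the rows of the band $(s,Q,r,\theta)$.
\end{lemma}
\begin{proof}
We first choose $r$ so that the markers nearly locate the probes.
We then choose $\theta$ at random and show that, if there are few patterns,
each probe adds a constant amount to the entropy of the pattern.
There are too many probes for this to be possible.

\medskip
{\em 1. Choosing $r$.}
For $W\in\CW$, let $A_{a,b}(W)\subseteq[w']$ be the set of positions of type $(a,b)$.
Let $n_{a,b}(W)$ be the number of sequences in \CW\ that agree with $W$
on all of $A_{a,1},\ldots,A_{a,b}$.
Then $n_{a,0}(W)=|\CW|\leq2^{\ell}$ and $n_{a,d}(W)\geq1$.
So for each $a$ there is an $r_a\in[d]$ with
$n_{a,r_a}(W)\geq2^{-\eta\ell}\,n_{a,r_a-1}(W)$.
Some single vector $r$ serves for a subfamily $\CW'$ of at least $|\CW|/d^t$ sequences.
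Fix this $r$. By its choice:

\begin{itemize}
\item[$(*)$]
For each $a$, among the sequences of $\CW'$ with given
$A_{a,1},\ldots,A_{a,r_a-1}$, the set $A_{a,r_a}$ takes at most $2^{\eta\ell}$ values.
\end{itemize}

Let $\Omega=\CW'\times\{0,\ldots,M-1\}$.
Let $D$ be the maximum, over all seeds, of the number of distinct patterns
of the sequences of $\CW'$ in the corresponding band.
Note that $D\leq|\Omega|\leq2^{\ell}$.

\medskip
{\em 2. The chain rule.}
Choose $\omega=(W,i)\in\Omega$ and a seed $\theta$ uniformly and independently.
Write $W=(c^1,\ldots,c^{w'})$,
and let $Y=Y_1\cdots Y_{w'}$ be the pattern of $W$ in row $i$ of the band.
Let $z_p=\name(c^p,i)$.
For each fixed $p$, $z_p$ determines $\omega$, because the sequences are disjoint.
Let $Z_p=(a,f(c^p),f'(c^p))$ if $c^p$ is a probe of group $a$,
and let $Z_p=\bot$ if $c^p$ is not a probe.
Then
\begin{equation}
\label{eq:chain}
 \ell\;\geq\;\log D\;\geq\;H(Y\mid\theta)
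 \;\geq\;\sum_{p=1}^{w'}H(Y_p\mid Y_{<p},\theta,Z_p).
\end{equation}

\medskip
{\em 3. One term of the sum.}
Fix $p$.
Call an event $E$ of positive probability a {\em probe event at $p$}
if it specifies $f$, $f'$, and a value $Z_p=(a,e,e')\neq\bot$.
Fix such an event, and write $H_E$ for entropy conditioned on it.
Given $E$, $\omega$ is uniform on a set $\Omega_E\subseteq\Omega$, and
\begin{equation}
\label{eq:prob}
 \Pr[E]=\frac{1}{|\CF|^2}\cdot\frac{|\Omega_E|}{|\Omega|}.
\end{equation}

Let $J=(j_a,g_a(e),g'_a(e'))$,
and let $\theta'$ consist of all the other entries of the seed.
Given $E$, the variables $\omega$, $J$, and $\theta'$ are independent,
$J$ is uniform over the $\ell$ indices of a name, and $Y_p=z_p[J]$.
Let $\Gamma$ be the list of the values that $Y_{<p}$ takes
as $J$ ranges over all $\ell$ indices while $\omega$ and $\theta'$ are held fixed.
Thus $\Gamma$ is a function of $(\omega,\theta')$,
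and $Y_{<p}$ is a function of $(\Gamma,J)$.
Therefore
\begin{align}
 H_E(Y_p\mid Y_{<p},\theta)
 &\geq H_E(z_p[J]\mid\Gamma,\theta',J)
  \;=\;\frac1\ell\sum_{I}H_E(z_p[I]\mid\Gamma,\theta')\notag\\
 &\geq\frac1\ell\,H_E(z_p\mid\Gamma,\theta')
  \;\geq\;\frac1\ell\bigl(\log|\Omega_E|-H_E(\Gamma\mid\theta')\bigr),
 \label{eq:term}
\end{align}
where $I$ ranges over the $\ell$ indices.
The last step uses the fact that $z_p$ determines $\omega$.

\medskip
{\em 4. Describing $\Gamma$.}
Since $J$ is independent of $(\Gamma,\theta')$ given $E$,
we have $H_E(\Gamma\mid\theta')=H_E(\Gamma\mid\theta)$.
Given $p$, $E$, and $\theta$, the following data determine $\Gamma$.

\begin{enumerate}
\item[(i)]
The whole pattern $Y$. It has at most $D$ possible values.

\item[(ii)]
The sets $A_{a,b}(W)$ for $b<r_a$.
These are positions of markers, so each is a set of at most $5x$
of the at most $5xtd$ positions at which $Y$ is 1.
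Given $Y$, each has at most $(3td)^{5x}$ possible values.

\item[(iii)]
The set $A_{a,r_a}(W)$.
Given (ii), it has at most $2^{\eta\ell}$ possible values, by $(*)$.
At positions outside this set, the entry does not depend on $J$ and is known from (i).

\item[(iv)]
For each $p'\in A_{a,r_a}(W)$ other than $p$, the entry $Y_{p'}$ as a function of $J$.
It depends on the second component of $J$ only if $f(c^{p'})=f(c^p)$,
and on the third only if $f'(c^{p'})=f'(c^p)$.
We use two bits to say which of these equalities hold.
If $h_{p'}\in\{0,1,2\}$ of them hold,
we then list the function in $d\lambda^{h_{p'}}$ bits.
\end{enumerate}

Let $\Lambda_p=\sum_{p'}(2+d\lambda^{h_{p'}})$ be the number of bits in (iv).
Given (iii), this encoding is prefix-free, so
\begin{equation}
\label{eq:gamma}
 H_E(\Gamma\mid\theta')\;\leq\;
 \log D+5xd\log(3td)+\eta\ell+\mathbb{E}[\Lambda_p\mid E].
\end{equation}

\medskip
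{\em 5. Averaging.}
Let $\rho=\sum_{p}\sum_{E}\Pr[E]$, where $E$ ranges over the probe events at $p$.
This is the expected number of probes in $W$, so $\rho\geq tx\geq d\ell$.
We average over the pairs $(p,E)$ with weights $\Pr[E]/\rho$.

There are at most $w\,t\lambda^2|\CF|^2$ pairs.
By (\ref{eq:prob}), the average of $|\Omega|/|\Omega_E|$
is at most $wt\lambda^2/\rho\leq wt\lambda^2$.
By Jensen's inequality, the average of $\log|\Omega_E|$
is at least $\log|\Omega|-\log(wt\lambda^2)$.

Whether $c^p$ is a probe depends on $\omega$ alone.
Fix $\omega$ and a probe position $p$, and let $f$ and $f'$ vary.
They are independent, so (\ref{eq:hash}) gives
$\mathbb{E}[\lambda^{h_{p'}}]\leq(1+\lambda\cdot2/\lambda)^2=9$ for each $p'$.
Thus $\Lambda_p$ has expectation at most $5x(2+9d)\leq55xd$,
and the average of $\mathbb{E}[\Lambda_p\mid E]$ over the pairs is at most $55xd$ as well.

Combining (\ref{eq:chain}), (\ref{eq:term}), and (\ref{eq:gamma}),
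and dropping the nonnegative terms with $Z_p=\bot$, we get
\[
 \ell\;\geq\;\frac{\rho}{\ell}\,\bigl(\log|\Omega|-\log D-\Delta\bigr),
 \qquad\text{where}\quad
 \Delta=\log(wt\lambda^2)+\eta\ell+xd\,(5\log(3td)+55).
\]
Since $\rho\geq d\ell$, it follows that $\log D\geq\log|\Omega|-\Delta-\eta\ell$.
The first term of $\Delta$ is at most $2\eta\ell+o(\ell)$.
By (\ref{eq:t}), the last is at most $\eta\ell/2+O(1)$.
Finally, $\log|\Omega|\geq\log(|\CW|M)-O(1)$.
Hence $\log D\geq\log(|\CW|M)-6\eta\ell$.
\end{proof}

\begin{lemma}
\label{lem:wide}
If a schedule \CS\ of $T(G,q,M)$ has at least $n/(8w)$ disjoint rich windows,
then $\delta(\CS)\geq Mn^{1-18\eta}$.
\end{lemma}
\begin{proof}
There are at most $n^{\eta+o(1)}$ possible triples $(s,Q,F)$,
so one triple serves for at least $n^{1-3\eta-o(1)}$ of the windows.
Retain each position in $[w]$ independently with probability $2x/F$,
using the same positions for all of these windows.
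In any one window, the number of retained columns of a given type
has mean in $[2x,4x)$ and variance at most $4x$.
By Chebyshev's inequality, it lies outside $[x,5x]$ with probability at most $4/x$.
Since $4td/x\leq1/2$, some set of positions puts all $td$ counts in $[x,5x]$
for at least half of the windows.

Let \CW\ consist of those windows, restricted to those positions.
By Lemma \ref{lem:patterns}, they have at least $Mn^{1-15\eta-o(1)}$ distinct patterns.
The unrestricted windows have at least as many,
and each of their patterns is a substring of length $w$ of some $T^r_B$.
Hence
\[
 \delta(\CS)\;\geq\;\frac1w\sum_{B\in\CS}\sub_w(T^r_B)\;\geq\;Mn^{1-17\eta-o(1)}.
\]
\end{proof}

Call a batch {\em narrow} if it has fewer than $w$ columns and {\em wide} otherwise.
At least half the columns of a wide batch can be covered by disjoint windows.
Thus, in any schedule, either the narrow batches hold at least $n/2$ columns,
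or there are at least $n/(4w)$ disjoint windows.

\begin{lemma}
\label{lem:no}
If $\alpha(G)\leq q\leq\nu^{\gamma}$ and $M\leq n^{1-2\eta}$,
then $\opt_\delta(T(G,q,M))\geq Mn^{1-18\eta}$.
\end{lemma}
\begin{proof}
Consider any schedule \CS.
If it has $n/(4w)$ disjoint windows, apply Lemmas \ref{lem:rich} and \ref{lem:wide}.

Otherwise, the narrow batches hold at least $n/2$ columns.
Only $Mq^k\leq n^{1-2\eta+\gamma}\leq n/4$ columns have rank less than $M$.
So at least $n/(4w)$ narrow batches contain a column of rank at least $M$.
Let $B$ be such a batch and $c$ such a column.
For $0\leq j<M$ and $0\leq b<K$,
\[
 (jK+b)L+\rank(c)\;\equiv\;bL+(\rank(c)-j)\pmod{KL+1},
\]
so the entry of $c$ in row $jK+b$ of the counter band is bit $b$ of $\rank(c)-j$.
The $M$ successive groups of $K$ rows therefore differ from one another in column $c$.
They give $M$ distinct substrings of $T^r_B$ of length $K|B|$,
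and so $\delta(T^r_B)\geq M/(Kw)$.
In total, $\delta(\CS)\geq Mn/(4Kw^2)\geq Mn^{1-5\eta}$.
\end{proof}

\subsection{Problem \ref{pr:row}}

\begin{theorem}
\label{thm:gap}
Fix $\eps>0$ and a rational $\mu>0$.
Given a binary table $T$ with $n$ columns and $m=\lceil n^{\mu}\rceil$ rows,
it is NP-hard to distinguish the cases
\[
 \opt_\delta(T)\leq n^{\eps}
 \qquad\text{and}\qquad
 \opt_\delta(T)\geq n^{-\eps}\min(mn,n^2).
\]
The same holds with $\opt_{\CC}$ in place of $\opt_\delta$,
for every dictionary compressor \CC.
\end{theorem}
\begin{proof}
Let $\mu'=\min(\mu,1)$, and choose $d$ so that $22\eta\leq\eps$ and $2\eta\leq\mu'$.
This determines $t$, $k$, and $\gamma$.
Let $G$ be an instance from Theorem \ref{thm:color};
instances with boundedly many vertices can be solved directly.
Set $q=\lfloor\nu^{\gamma}\rfloor$,
and let $M$ be the largest power of two not exceeding $n^{\mu'-2\eta}$.
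Then $T(G,q,M)$ has at most $n^{\mu'}\leq m$ rows.
Append rows of zeros to obtain a table $T$ with exactly $m$ rows.
By Lemma \ref{lem:delta}, this increases each $\delta(T^r_B)$
by at least 0 and at most 2.

If $\chi(G)\leq\nu^{\gamma}$, then $\chi(G)\leq q$, and Lemma \ref{lem:yes} gives
$\opt_\delta(T)\leq q^k(n^{5\eta}+2)\leq n^{6\eta}$.
If $\alpha(G)\leq\nu^{\gamma}$, then $\alpha(G)\leq q$, and Lemma \ref{lem:no} gives
\[
 \opt_\delta(T)\;\geq\;\tfrac12\,n^{1+\mu'-20\eta}\;\geq\;n^{-21\eta}\min(mn,n^2).
\]
Passing to $\opt_{\CC}$ changes each bound by a polylogarithmic factor,
which is less than $n^{\eta}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume P $\neq$ NP.
Fix a dictionary compressor, $\eps>0$, and a rational $\mu>0$.
On binary tables with $m=\lceil n^{\mu}\rceil$ rows,
no polynomial-time algorithm approximates Problem \ref{pr:row},
or estimates its optimum, within a factor of $n^{-\eps}\min(mn,n^2)$.
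In particular, none does so within $N^{1-\eps}$ on square binary tables.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:gap} with $\eps/3$.
An estimate of $\opt_{\CC}(T)$ within the stated factor separates the two cases.
So does an approximate schedule \CS, since $\delta(\CS)$ can be computed
in polynomial time and is within a polylogarithmic factor of the cost of \CS.
For the last claim, take $\mu=1$.
\end{proof}

By Theorem \ref{thm:single}, the exponent is tight for every $\mu$.

The same tables give a polynomial gap for LZ78 \cite{zl78},
measured by its number of phrases.

\begin{theorem}
\label{thm:lz78}
For every $\eps>0$, Problem \ref{pr:row} is NP-hard to approximate
within $N^{1/3-\eps}$ on binary tables when \CC\ is LZ78.
\end{theorem}
\begin{proof}
The first occurrence of any substring of $y$ contains the last symbol of some phrase,
so $|\CC(y)|\geq\delta(y)$.
All phrases but the last are distinct.
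For any $h$, therefore, at most $h^2\delta(y)+1$ phrases have length at most $h$,
and at most $|y|/h$ are longer.
Taking $h=\lceil N^{1/3}\rceil$ and summing over batches gives
$\opt_\delta(T)\leq\opt_{\CC}(T)=O(N^{2/3}\opt_\delta(T))$.
Now apply Theorem \ref{thm:gap} with $\mu=1$ and $\eps/2$.
\end{proof}

\subsection{Reordering without Partitioning}

\begin{theorem}
\label{thm:rec}
Fix a dictionary compressor and $\eps>0$.
For binary tables with $N$ entries, it is NP-hard to distinguish an optimum
of at most $N^{\eps}$ from one of at least $N^{1-\eps}$,
both in Problem \ref{pr:row} restricted to a single batch and in Problem \ref{pr:rec}.
\end{theorem}
\begin{proof}
Let $T$ come from Theorem \ref{thm:gap},
with both of its parameters equal to a positive rational $\mu\leq\min(1,\eps/3)$.
The instance of Problem \ref{pr:rec} is the transpose of $T$.
In either problem, a solution is an ordering of the columns of $T$.
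Let $y_1,\ldots,y_m$ be the rows of $T$ under that ordering.
Up to polylogarithmic factors,
the two costs are $\delta(y_1\cdots y_m)$ and $\sum_i\delta(y_i)$.
By Lemma \ref{lem:delta},
\[
 \opt_\delta(T)\;\leq\;\delta(y_1\cdots y_m)\;\leq\;2\sum_i\delta(y_i).
\]
Conversely, juxtapose the batches of a schedule that attains $\opt_\delta(T)$.
Each $y_i$ is then a catenation of one substring of each $T^r_B$,
so $\sum_i\delta(y_i)\leq2m\cdot\opt_\delta(T)$.
Both optima are thus at most $n^{2\mu+o(1)}$ in the first case of
Theorem \ref{thm:gap} and at least $Nn^{-\mu-o(1)}$ in the second.
\end{proof}

\section{Reordering via TSP}
\label{sec:tsp}

Let \CC\ be LZ77.
The algorithm of Buchsbaum, Fowler, and Giancarlo \cite{bfg}
gives the edge from column $c$ to column $c'$ the weight
\[
 \min\bigl(|\CC(T^r_{(c,c')})|,\;|\CC(c)|+|\CC(c')|\bigr).
\]
It orders the columns along a tour of small weight
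and then takes the best partition of that order into intervals.
Theorem \ref{thm:main} applies when the tour is found in polynomial time.
We now show that an exact tour, open or closed, does not help.

\begin{theorem}
\label{thm:tsp}
Let \CC\ be LZ77.
For every $\eps>0$, there are arbitrarily large tables $T$,
over alphabets of size at most $N^{\eps}$, such that $\opt_{\CC}(T)\leq N^{\eps}$,
while every partition of every minimum-weight tour into intervals
costs at least $N^{1-\eps}$.
\end{theorem}
\begin{proof}
Choose $d\geq20$ so that $24\eta\leq\eps$.
Let $G$ have $\nu$ vertices and no edges, and let $q=\lfloor\nu^{4\eta}\rfloor$.
Then $n^{3\eta}\leq q^k\leq n^{4\eta}$, and so $L\leq n^{1-3\eta}$.
Let $m_0\leq n^{2\eta}$ be the number of rows of $T(G,q,1)$,
and let $R=m_0\lceil n^{3\eta}\rceil$.
Form $T$ by placing $kR$ new rows above $T(G,q,1)$,
one for each $(s,e)\in[k]\times[R]$.
In row $(s,e)$, a column with $c_s=(u,\kappa)$ holds a new symbol $(s,e,u)$.
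The alphabet has $kR\nu+2\leq n^{7\eta}$ symbols, and $n\leq N\leq n^{1+6\eta}$.

In each batch of Lemma \ref{lem:yes}, a new row is a power of a string with $\nu$ runs,
so it has $\delta\leq2\nu$.
Hence $\opt_\delta(T)\leq q^k(n^{5\eta}+kR(2\nu+1))$,
and $\opt_{\CC}(T)\leq n^{11\eta}\leq N^{\eps}$.

Call an edge {\em crossing} if its columns have different ranks.
The first occurrence of each symbol ends a phrase.
So every edge has weight at least $kR$,
and a crossing edge has weight at least $(k+1)R$.
Every edge has weight at most $2kR+2m_0$.
For two columns of equal rank, the row-major string begins
$\sigma_1\sigma_1\sigma_2\sigma_2\cdots$ with distinct symbols $\sigma_j$.
It is parsed as $\sigma_1,\ \sigma_1\sigma_2,\ \sigma_2\sigma_3,\ldots$,
so the edge has weight at most $kR+2m_0+1$.
A tour that sorts the columns by rank has at most $L$ crossing edges.
Comparing with it, a minimum-weight tour has at most
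\[
 kL+n(2m_0+1)/R\;=\;O(n^{1-3\eta})\;=\;o(n/w)
\]
crossing edges.

Consider any partition of such a tour into intervals.
If the narrow batches hold at least $n/2$ columns,
there are at least $n/(2w)$ batches, each of cost at least 1.
Otherwise, there are $n/(4w)$ disjoint windows,
at least $n/(8w)$ of which contain no crossing edge.
These are rich by Lemma \ref{lem:rich}(b), and Lemma \ref{lem:wide} applies;
the new rows cannot decrease $\delta$.
In either case the cost is at least $n^{1-18\eta}\geq N^{1-24\eta}\geq N^{1-\eps}$.
\end{proof}

\section{Complexity with Run Length Encoding}
\label{sec:rle}

For RLE, the cost of a string $y$ is $\runs(y)$,
its number of maximal runs of equal symbols.
Problem \ref{pr:row} is then MAX-SNP hard \cite{bfg}.
Here information about pairs of columns does suffice,
and we adapt the standard tree-doubling heuristic for the metric TSP.

Let $\dist$ denote Hamming distance.
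Form a complete graph on the columns and one extra vertex, the root.
Give edge $\{c,c'\}$ weight $2\,\dist(c,c')$,
and give the edge from the root to $c$ weight $\runs(c)$.
Let $\tau$ be the weight of a minimum spanning tree.

\begin{theorem}
When \CC\ is RLE, $\tau/3\leq\opt_{\CC}(T)$,
and a schedule of cost at most $\tau$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Consider a batch $B=(c^1,\ldots,c^h)$, and let $p(B)=\sum_{j<h}\dist(c^j,c^{j+1})$.
Counting changes of symbol within rows and between rows,
\[
 \runs(T^r_B)=1+p(B)+|\{i<m:c^h[i]\neq c^1[i+1]\}|.
\]
Thus $p(B)\leq\runs(T^r_B)$.
Also $\runs(c^1)\leq\runs(T^r_B)$, since $c^1$ is a subsequence of $T^r_B$.
Attaching each batch of an optimal schedule to the root as a path
therefore gives a spanning tree of weight at most $3\,\opt_{\CC}(T)$.

If $c^h[i]\neq c^1[i+1]$, then $c^h[i]\neq c^1[i]$ or $c^1[i]\neq c^1[i+1]$.
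Hence
\[
 \runs(T^r_B)\leq\runs(c^1)+p(B)+\dist(c^h,c^1).
\]
For each child $c^1$ of the root in a minimum spanning tree,
form a batch by listing its subtree in preorder.
By the triangle inequality, $p(B)+\dist(c^h,c^1)$ is at most twice
the total Hamming length of the subtree, which is the weight of the subtree.
The term $\runs(c^1)$ is the weight of its edge to the root.
The schedule thus costs at most $\tau$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Assuming P $\neq$ NP, we determine the exponent of the best polynomial-time
approximation ratio for row-major table compression,
for every dictionary compressor and every shape $m=\lceil n^{\mu}\rceil$
with rational $\mu>0$.
It is attained by compressing each column separately.
For these compressors there is no constant-factor approximation,
and no efficiently computable lower bound is always close to the optimum.
Both exist for RLE.

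These are worst-case results.
They do not contradict the experimental success of TSP reordering,
but they show that an explanation of it for LZ77 must use some property of the data.
They also concern compressors whose window or block size is unbounded;
a program with a bounded compression ratio cannot exhibit a growing gap.
It is open which natural conditions on a source make the TSP ordering nearly optimal.
For LZ78, every schedule costs between $\sqrt N$ and $N$,
so the best exponent lies between $1/3$ and $1/2$ unless P = NP.

Finally, our bounds limit only the algorithms that find a schedule
or estimate its cost.
We do not know how closely an efficient compressor outside the partitioning paradigm
can match the best LZ77 schedule.

\end{document}
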